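\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Semilinear elliptic optimal control with $H^1$ regularization:\\ Sharp growth of the control nonlinearity, existence and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast $g$ may grow in the tracking problem for $\A y+d(x,y)=g(x,u)$ with $H^1$ regularization and no control constraints. Du, Liu, Zhang and Zheng obtained an optimal control in two and three dimensions for globally Lipschitz $g$. For four classes of monotone terms $d$, we give a necessary and sufficient condition on a nondecreasing function $\gamma$ for the bound $|g(x,u)|\le a_0(x)+\gamma(|u|)$, $a_0\in L^2$, to guarantee an optimal control. For $d=|y|^{q-1}y$ in three dimensions, the condition is $\gamma(t)=o(t^6)$ if $1\le q<3$, $\gamma(t)=o(t^6\log t)$ if $q=3$, and $\gamma(t)=o(t^{2q})$ if $q>3$. In two dimensions it is $\log^+\gamma(t)=o(t^2)$. The three-dimensional thresholds for $q\ge3$ lie beyond Sobolev growth, so the source need not be integrable and we define states by truncation. For all these powers, the optimal controls are nevertheless bounded. Under any bound that violates the condition we construct, for every regularization parameter, a smooth monotone $g$ and a constant target for which no optimal control exists.
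\end{abstract}

\noindent\textbf{Keywords:} non-convex optimal control, existence, critical growth, absorption, capacity

\noindent\textbf{MSC Classification:} 49J20, 35J61, 35B33

\section{Introduction}

\subsection{Motivations}
Du, Liu, Zhang and Zheng \cite{DLZZ} solve non-convex elliptic control problems by computing a landscape of stationary points and selecting an optimal control from it. This presupposes that an optimal control exists. They prove existence for smooth control nonlinearities $g$ of polynomial growth in one dimension, but require $g$ to be globally Lipschitz in two and three dimensions \cite[Theorem 2.4]{DLZZ}. Their Remark 1 traces this restriction to the unboundedness of $H^1$ functions and points to box constraints as a way to relax it. We ask how far it can be relaxed without constraints.

Related existence results treat other settings. Controls that enter nonlinearly are studied under box constraints in \cite{CT} and with a globally Lipschitz nonlinearity in \cite{Betz}. Casas and Wachsmuth \cite{CW} prove existence and boundedness of unconstrained optimal controls that enter linearly. Ponce and Wilmet \cite{PW} treat measure controls with arbitrary monotone absorption, using the reduced limits of Marcus and Ponce \cite{MP}. In each of these problems the constraints or the cost bound the mass of the source.

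An argument based on mass stops at the Sobolev exponent. In three dimensions, $u\mapsto|u|^s$ is compact from $H^1_0$ to $L^1$ for $s<6$, and existence then follows routinely from the $L^1$ theory of \cite{BS}. For $s>6$ the source need not be integrable. We show that the true threshold also depends on the absorption term. Informally, raising the control to height $t$ on a set $E$ costs about $t^2\operatorname{cap}(E)$. The absorption $y^q$ keeps the state below $t^{s/q}$, so the effect on the state is at most about $t^{s/q}\operatorname{cap}(E)$. The cost therefore dominates for $s<2q$. The cubic term $y^3$, which appears in the experiments of \cite{DLZZ}, is the case in which the exponents $6$ and $2q$ coincide, and there a logarithm is gained.

\subsection{Optimal control model}
Let $\Omega\subset\R^n$, $n\in\{2,3\}$, be a bounded domain with $C^{1,1}$ boundary $\Gamma$. We write $\|\cdot\|$ and $\|\cdot\|_p$ for the norms of $L^2(\Omega)$ and $L^p(\Omega)$, and $Y:=H^2(\Omega)\cap H^1_0(\Omega)$. For $y_d\in L^2(\Omega)$ and $\lambda>0$, the problem of \cite{DLZZ} is
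\begin{gather}
\min_{u\in H^1_0(\Omega)}\ \frac12\|y-y_d\|^2+\frac\lambda2\|u\|_{H^1(\Omega)}^2,\label{cost}\\
\A y+d(x,y)=g(x,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\label{state}
\end{gather}
Here $\A y=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+cy$, with $a_{ij}=a_{ji}\in C^1(\overline\Omega)$ uniformly elliptic and $c\in L^\infty(\Omega)$. We assume $c\ge0$. Throughout, $d$ is a Carath\'eodory function with $d(\cdot,0)\in L^\infty(\Omega)$, which is nondecreasing in $y$ and locally Lipschitz in $y$ uniformly in $x$. The Carath\'eodory function $g$ satisfies
\begin{equation}\label{growth}
|g(x,t)|\le a_0(x)+\gamma(|t|),\qquad 0\le a_0\in L^2(\Omega),\quad \gamma:[0,\infty)\to[0,\infty)\text{ nondecreasing}.
\end{equation}

For $f\in L^2(\Omega)$, let $Sf\in Y$ be the unique solution of $\A y+d(x,y)=f$; see e.g.\ \cite{CM}. A bounded control has the state $G(u):=Sg(\cdot,u)$. Let $T_ku:=\max\{-k,\min\{u,k\}\}$. We call $u\in H^1_0(\Omega)$ \emph{admissible} if
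\[
G(u):=\lim_{k\to\infty}G(T_ku)
\]
exists in $L^2(\Omega)$, and we denote by $\hat J(u)$ the cost \eqref{cost} with $y=G(u)$. An \emph{optimal control} is a minimizer of $\hat J$ among admissible controls. Since $\hat J(T_ku)\to\hat J(u)$, the infimum of $\hat J$ equals its infimum over bounded controls.

We say that $\gamma$ \emph{guarantees existence} if an optimal control exists for all $y_d$, all $\lambda$, and all $g$ that satisfy \eqref{growth} with some $a_0$.

\subsection{Contributions of the work}
For the absorption terms of Assumption A below, we characterize the functions $\gamma$ that guarantee existence. Table \ref{tab} lists the main instances.

\begin{table}[h]
\centering
\caption{Necessary and sufficient conditions for $\gamma$ to guarantee existence.}\label{tab}
\smallskip
\begin{tabular}{cll}
\toprule
$n$ & $d(x,y)$ & condition as $t\to\infty$\\
\midrule
$2$ & $0$, \ $|y|^{q-1}y$ with $q\ge1$, \ or $\sinh y$ & $\log^+\gamma(t)=o(t^2)$\\
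$3$ & $0$, \ or $|y|^{q-1}y$ with $1\le q<3$ & $\gamma(t)=o(t^6)$\\
$3$ & $y^3$ & $\gamma(t)=o(t^6\log t)$\\
$3$ & $|y|^{q-1}y$ with $q>3$ & $\gamma(t)=o(t^{2q})$\\
$3$ & $\sinh y$ & $\log^+\gamma(t)=o(t^2)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item When the condition holds, every control is admissible and an optimal control exists (Theorem \ref{thm:exist}). If $n=2$ or $\gamma$ has polynomial growth, all optimal controls are bounded, so their states are strong solutions in $Y$. The last three rows of Table \ref{tab} go beyond the $L^1$ theory.

\item When the condition fails, even along one sequence $t_j\to\infty$, we construct for every $\lambda$ a smooth nondecreasing $g$ with $0\le g(t)\le\gamma(|t|)$ and a constant target such that the infimum is not attained (Theorem \ref{thm:non}). Hence no weaker bound of the form \eqref{growth} can replace the Lipschitz condition of \cite{DLZZ}.

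\item For $n=3$, $|d(x,y)|\le C(1+|y|^q)$ and $g=|u|^s$ with $s>2\max\{3,q\}$, the regularization has no effect on the optimal value, and no nonzero control is optimal (Theorem \ref{thm:power}).
\end{itemize}

Section \ref{sec:exist} proves existence. Section \ref{sec:conc} constructs concentrating controls, and Section \ref{sec:non} turns them into counterexamples. Section \ref{sec:end} lists what remains open, and the Appendix contains an estimate for cubic absorption.

\section{Analysis below the threshold}\label{sec:exist}
We describe the absorption by a profile $b$, to which we attach a critical function $b_*$.

\medskip
\noindent\textbf{Assumption A.} There are $L\ge1$ and a continuous nondecreasing $b:[0,\infty)\to[0,\infty)$ with
\begin{equation}\label{dupper}
|d(x,y)|\le L\,b\big(L(1+|y|)\big),
\end{equation}
and one of the following cases holds:
\begin{center}
\begin{tabular}{lll}
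(I) & $n=2$, \ $b(\tau)=e^\tau$; & $b_*(\tau):=e^\tau$,\\
(II) & $n=3$, \ $\int_1^\infty b(\tau)\tau^{-4}\,d\tau<\infty$; & $b_*(\tau):=\tau^3$,\\
(III) & $n=3$, \ $b(\tau)=\tau^3$; & $b_*(\tau):=\tau^3\log(e+\tau)$,\\
(IV) & $n=3$, \ $b(\tau)/\tau^q$ is positive and nondecreasing for some $q>3$; & $b_*(\tau):=b(\tau)$.
\end{tabular}
\end{center}
In cases (III) and (IV) we also require
\begin{equation}\label{dlower}
d(x,y+z)-d(x,y)\ge b(z/L)\qquad\text{for }y\in\R,\ z\ge L.
\end{equation}

The threshold condition is
\begin{equation}\label{T}
\text{for every }\eps>0,\qquad \gamma(t)\le b_*(\eps t^2)\quad\text{for all sufficiently large }t.\tag{T}
\end{equation}

\begin{remark}
If $d(y)$ is odd, and convex on $[0,\infty)$, then $d(y+z)-d(y)\ge2d(z/2)$ for $z\ge0$. So for $n=3$, Assumption A holds for $|y|^{q-1}y$ with $b=\tau^q$, $L=2$, and for $\sinh y$ with $b=\tau^4e^\tau$, $L=10$. Condition \eqref{T} then gives the entries of Table \ref{tab}. The integral in (II) is the B\'enilan--Brezis condition for solvability with measure data \cite{BB}.
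\end{remark}

In cases (II)--(IV), $b_*(\tau)/\tau^3$ is nondecreasing, and direct integration gives
\begin{equation}\label{bstar}
b(\tau)+\tau^3\int_1^\tau b(\sigma)\sigma^{-4}\,d\sigma\le C\,b_*(\tau)\qquad\text{for }\tau\ge1.
\end{equation}
In all four cases $2b_*(\tau)\le b_*(2\tau)$ for $\tau\ge1$. Constants $C$ may depend on $\Omega$, $\A$, $d$, $b$ and $L$.

We use two standard facts. First, $y\mapsto\A y+d(\cdot,y)$ obeys the comparison principle on $H^1_0\cap L^\infty$, as one sees by testing with the positive part of a difference. Second, $\A^{-1}:L^2(\Omega)\to Y\subset C_0(\Omega)$ is compact. By duality, $\A^{-1}$ maps weak-$*$ convergent sequences of finite measures to convergent sequences in $L^2(\Omega)$. In particular,
\begin{equation}\label{L1}
\|\A^{-1}f\|\le C\|f\|_1,\qquad |Sf_1-Sf_2|\le\A^{-1}|f_1-f_2|,\qquad \|Sf_1-Sf_2\|\le C\|f_1-f_2\|_1 .
\end{equation}
Thus $S$ extends continuously to $L^1(\Omega)$; cf.\ \cite{BS}.

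\subsection{Well-posedness of state equation}
Put $\beta:=0$ in cases (I), (II), and $\beta(z):=b((z-L)^+/L)$ in cases (III), (IV). Then
\[
d(x,y+z)-d(x,y)\ge\beta(z)\qquad\text{for }z\ge0 .
\]
Also $\beta(z)/z$ is nondecreasing for $z>0$, so $\beta$ is superadditive on $[0,\infty)$.

We call $Z$ a \emph{barrier} for $0\le F\in L^2(\Omega)$ if $0\le Z\in H^1_0\cap L^\infty$ and $\A Z+\beta(Z)\ge F$ weakly. The function $\A^{-1}F$ is always a barrier. By superadditivity, a finite sum of barriers is a barrier for the sum of the sources. If $|f_1-f_2|\le F$, then $Sf_2+Z$ is a supersolution for the source $f_1$, and likewise with the indices exchanged. Hence
\begin{equation}\label{barrier}
|Sf_1-Sf_2|\le Z .
\end{equation}

\begin{lemma}\label{lem:level}
Under Assumption A there are $\tau_*\ge2$ and $C$ with the following property. Let $v\in H^1_0(\Omega)$, $\kappa:=\|\nabla v\|^2$ and $E:=\{v\ge1\}$. If $\tau\ge\tau_*$ and $\tau\kappa\le1$, then $b_*(\tau)\one_E$ has a barrier $Z$ with $\|Z\|\le C\tau\kappa$.
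\end{lemma}

\begin{proof}
We may assume $\kappa>0$.

\smallskip
\noindent\textbf{Cases (I) and (II).} Take $Z=\A^{-1}(b_*(\tau)\one_E)$, so that $\|Z\|\le Cb_*(\tau)|E|$. In case (I), the Trudinger--Moser inequality $\int_\Omega\exp(4\pi v^2/\kappa)\,dx\le C$ \cite{Moser} gives $e^\tau|E|\le Ce^{-(4\pi-1)/\kappa}\le C\kappa$. In case (II), the Sobolev inequality gives $\tau^3|E|\le C(\tau\kappa)^3\le C\tau\kappa$.

\smallskip
\noindent\textbf{Case (III).} Put $\ell:=\log(e+\tau)$, $H:=\tau^3\ell$ and $R:=\tau^{-7/8}$. The Appendix shows that for large $\tau$ and every $x_0\in\R^3$,
\begin{equation}\label{ball}
H\one_{\Omega\cap B_R(x_0)}\ \text{ has a barrier of norm at most }C\ell^{-1/2}.
\end{equation}
Extend $v$ by zero and cover $\Omega$ by finitely many cubes $Q$ from a grid of side $R$. The mean of $v$ on $Q$ satisfies
\[
|v_Q|\le R^{-1/2}\|v\|_6\le C(\kappa/R)^{1/2}\le C\tau^{-1/16}\le\tfrac12
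\]
if $\tau_*$ is large. The scale-invariant Sobolev--Poincar\'e inequality therefore gives
\[
|E\cap Q|^{1/3}\le4\|v-v_Q\|_{L^6(Q)}^2\le C\int_Q|\nabla v|^2\,dx .
\]
For $H\one_{E\cap Q}$ we have two barriers: $\A^{-1}(H\one_{E\cap Q})$, and the one in \eqref{ball} with $x_0$ the center of $Q$. Let $Z_Q$ be the one of smaller norm. Then
\[
\|Z_Q\|\le C\min\{H|E\cap Q|,\ \ell^{-1/2}\}\le C\big(H|E\cap Q|\big)^{1/3}\ell^{-1/3}=C\tau|E\cap Q|^{1/3}.
\]
The sum $Z=\sum_QZ_Q$ is the required barrier.

\smallskip
\noindent\textbf{Case (IV).} Let $P$ be the unique minimizer of $\langle\A P,P\rangle$ among functions in $H^1_0(\Omega)$ with $P\ge1$ a.e.\ on $E$. Comparison with $v$ gives $\langle\A P,P\rangle\le C\kappa$, and truncation gives $0\le P\le1$. Moreover $\langle\A P,\phi\rangle\ge0$ whenever $\phi\in H^1_0(\Omega)$ is nonnegative on $E$. In particular $\A P\ge0$. Taking $\phi=\|\A^{-1}P\|_\infty P-\A^{-1}P$ yields
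\[
\|P\|^2=\langle\A P,\A^{-1}P\rangle\le\|\A^{-1}P\|_\infty\langle\A P,P\rangle\le C\|P\|\kappa .
\]
Thus $Z=L(1+\tau)P$ satisfies $\|Z\|\le C\tau\kappa$, $\A Z\ge0$, and $\beta(Z)=b(\tau)$ on $E$.
\end{proof}

We now sum over dyadic levels of the control, as in Maz'ya's proof of the capacitary strong type inequality \cite{Mazya}. Write
\[
e_u(k):=\int_{\{|u|>k\}}|\nabla u|^2\,dx .
\]

\begin{theorem}\label{thm:trunc}
Let Assumption A and \eqref{growth} hold, and suppose that for some $\eps>0$ we have $\gamma(t)\le b_*(\eps t^2)$ for all large $t$. Then every $u\in H^1_0(\Omega)$ is admissible, and $G(u)=Sg(\cdot,u)$ whenever $g(\cdot,u)\in L^1(\Omega)$. Furthermore,
\begin{equation}\label{trunc}
\|G(u)-G(T_ku)\|\le C_*\,\eps\,e_u(k/2)\qquad\text{if }k\ge k_\eps\text{ and }32\,\eps\,e_u(k/2)\le1 .
\end{equation}
The constants $C_*$ and $k_\eps\ge1$ are independent of $u$ and depend on $g$ only through $a_0$ and $\gamma$. The constant $C_*$ is independent of $\eps$.
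\end{theorem}

\begin{proof}
\textbf{Part I: Bounded controls.} Choose $k_\eps\ge1$ with $8\eps k_\eps^2\ge\tau_*$ and $\gamma(t)\le b_*(\eps t^2)$ for $t\ge k_\eps$. Let $w\in H^1_0\cap L^\infty$, $k\ge k_\eps$ and $32\eps e_w(k/2)\le1$. We claim that for $f_1,f_2\in L^2(\Omega)$,
\begin{equation}\label{claim}
|f_1-f_2|\le2\big(a_0+\gamma(|w|)\big)\one_{\{|w|>k\}}\quad\Longrightarrow\quad\|Sf_1-Sf_2\|\le C_*\eps\,e_w(k/2).
\end{equation}
For $j\ge0$ put
\[
k_j:=2^jk,\qquad v_j:=\min\{1,(2|w|/k_j-1)^+\},\qquad\kappa_j:=\|\nabla v_j\|^2,\qquad\tau_j:=8\eps k_j^2 .
\]
Then $E_j:=\{v_j\ge1\}=\{|w|\ge k_j\}$, and
\[
\sum_j\tau_j\kappa_j=32\eps\sum_j\int_{\{k_j/2<|w|<k_j\}}|\nabla w|^2\,dx\le32\eps\,e_w(k/2)\le1 .
\]
On $\{k_j<|w|\le2k_j\}$ we have $2\gamma(|w|)\le2b_*(4\eps k_j^2)\le b_*(\tau_j)$. Hence
\[
|f_1-f_2|\le2a_0\one_{E_0}+\sum_jb_*(\tau_j)\one_{E_j},
\]
and the sum is finite because $w$ is bounded. By \eqref{L1} and $H^1_0\subset L^6$, the first term has a barrier of norm at most
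\[
C\|a_0\|\,|E_0|^{1/2}\le C\|a_0\|\kappa_0^{3/2}\le C\|a_0\|\tau_0\kappa_0 .
\]
Lemma \ref{lem:level} applies to the other terms. Adding the barriers and using \eqref{barrier} proves \eqref{claim}.

\smallskip
\noindent\textbf{Part II: Passage to the limit.} Let $u\in H^1_0(\Omega)$. For $K>k$, apply \eqref{claim} with $w=T_Ku$, $f_1=g(\cdot,T_Ku)$ and $f_2=g(\cdot,T_ku)$. Since $e_w\le e_u$ and $e_u(k/2)\to0$, the family $G(T_ku)$ is Cauchy in $L^2(\Omega)$. Letting $K\to\infty$ gives \eqref{trunc}.

Next apply \eqref{claim} with $w=T_{2k}u$, $f_1=g(\cdot,w)$ and $f_2=g(\cdot,u)\one_{\{|u|\le2k\}}$. It shows that $Sf_2\to G(u)$ as $k\to\infty$. If $g(\cdot,u)\in L^1(\Omega)$, then also $Sf_2\to Sg(\cdot,u)$ by \eqref{L1}.
\end{proof}

\subsection{Existence and boundedness of optimal control}

\begin{theorem}\label{thm:exist}
Let Assumption A, \eqref{growth} and \eqref{T} hold. Then $G$ maps weakly convergent sequences in $H^1_0(\Omega)$ to convergent sequences in $L^2(\Omega)$, and \eqref{cost}--\eqref{state} has an optimal control for every $y_d\in L^2(\Omega)$ and $\lambda>0$.

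If in addition $n=2$ or $\gamma$ has polynomial growth, then every optimal control satisfies $\|u\|_\infty\le K$, where $K$ depends on $g$ only through $a_0$ and $\gamma$.
\end{theorem}

\begin{proof}
\textbf{Part I: Existence.} Let $u_j\rightharpoonup u$ with $\|\nabla u_j\|\le M$. For fixed $k$, Rellich's theorem and dominated convergence give $g(\cdot,T_ku_j)\to g(\cdot,T_ku)$ in $L^2(\Omega)$. Hence $G(T_ku_j)\to G(T_ku)$. If $32\eps M^2\le1$, then \eqref{trunc} with $k=k_\eps$ gives
\[
\limsup_{j\to\infty}\|G(u_j)-G(u)\|\le2C_*\eps M^2 .
\]
By \eqref{T} we may let $\eps\to0$. So the coercive functional $\hat J$ is weakly sequentially lower semicontinuous, and it attains its infimum.

\smallskip
\noindent\textbf{Part II: Boundedness.} Constants may now also depend on $a_0$, $\gamma$, $y_d$ and $\lambda$. Let $u$ be optimal. The inequality $\hat J(u)\le\hat J(0)$ bounds $\|\nabla u\|$ and $\|G(u)-y_d\|$ by such a constant $M$. Put $\Delta_k:=\|G(u)-G(T_ku)\|$. From $\hat J(u)\le\hat J(T_ku)$ we get
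\[
\lambda e_u(k)\le\Delta_k(2M+\Delta_k).
\]
For small $\eps$ and $k\ge k_\eps$, \eqref{trunc} gives $\Delta_k\le1$, and therefore
\begin{equation}\label{decay}
e_u(k)\le C\Delta_k\le C'\eps\,e_u(k/2),
\end{equation}
with $C'$ independent of $\eps$. For $m(k):=|\{|u|>k\}|$, the Sobolev inequality applied to $(|u|-k)^+$ gives
\begin{equation}\label{sob}
(h-k)^6\,m(h)\le C\,e_u(k)^3\qquad\text{for }h>k .
\end{equation}

We claim that $\|\gamma(|u|)\|\le C$. If $n=2$, fix a small $\eps$ with $2\eps M^2\le4\pi$, and use $\gamma(|u|)^2\le C+e^{2\eps u^2}$ together with the Trudinger--Moser inequality. If $\gamma(t)\le C(1+t)^s$ with $s\ge1$, fix a small $\eps$ with $C'\eps\le2^{-s}$. Then \eqref{decay} gives $e_u(2^jk_\eps)\le M^22^{-js}$, and \eqref{sob} gives $m(2^{j+1}k_\eps)\le C2^{-3js}$. Summation over $j$ bounds $\int_\Omega|u|^{2s}\,dx$, which proves the claim.

Thus $g(\cdot,u)\in L^2(\Omega)$ and $G(u)=Sg(\cdot,u)$. By \eqref{L1} and the Cauchy--Schwarz inequality, $\Delta_k\le Cm(k)^{1/2}$. Now \eqref{decay} and \eqref{sob} yield
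\[
m(h)\le C(h-k)^{-6}\,m(k)^{3/2}\qquad\text{for }h>k\ge k_\eps .
\]
Since $3/2>1$, Stampacchia's lemma \cite[Lemme 4.1]{Stamp} gives $m(K)=0$ for a level $K$ that depends only on $C$, $k_\eps$ and $|\Omega|$.
\end{proof}

\begin{remark}\label{rem:cut}
In the situation of Part II, suppose also that $g$ is $C^3$ in $u$, with its first three derivatives bounded on $\Omega\times[-M,M]$ for every $M$. Choose $\theta\in C_c^\infty(\R)$ with $|\theta(t)|\le|t|$ and $\theta(t)=t$ on $[-K,K]$. Then $g(x,\theta(u))$ satisfies both \eqref{growth} and the global Lipschitz Assumption C of \cite{DLZZ}. The two problems have the same optimal controls, since these lie in $\{\|u\|_\infty\le K\}$, where the costs agree.
\end{remark}

\section{Construction of concentrating controls}\label{sec:conc}
When \eqref{T} fails, we build controls that converge weakly to zero but still move the state. In three dimensions, absorption of cubic or faster growth removes point sources \cite{BB,BV}, so a single peak does not suffice. We spread the source over a lattice of small balls instead, a device familiar from \cite{CioMur}. See \cite{MP} for the interplay between absorption and the concentration of sources. Condition \eqref{dlower} is not used in this section.

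Put $y_0:=S0$, and let $L_0$ be a Lipschitz constant of $d(x,\cdot)$ on $\{|y|\le\|y_0\|_\infty+1\}$. Let $\zeta\in Y$ solve $\A\zeta+L_0\zeta=1$. It is continuous, and it is positive in $\Omega$ by the strong maximum principle. Set $C_1:=L(2+\|y_0\|_\infty+2\|\zeta\|_\infty)$. For $0\le f\in L^2(\Omega)$ and $V:=\A^{-1}f$, comparison and \eqref{dupper} give
\begin{equation}\label{sandwich}
y_0\le Sf\le y_0+V,\qquad |d(\cdot,y_0)|,\ |d(\cdot,Sf)|\le L\,b(C_1V)\quad\text{on }\{V>1\}.
\end{equation}
We also use the classical bounds on the Green function \cite{LSW}. With $D:=2\operatorname{diam}\Omega$, they give
\begin{equation}\label{green}
V(x)\le C_G\int_\Omega\frac{f(\xi)}{|x-\xi|}\,d\xi\quad(n=3),\qquad V(x)\le C_G\int_\Omega f(\xi)\log\frac D{|x-\xi|}\,d\xi\quad(n=2).
\end{equation}

\begin{lemma}\label{lem:lower}
Suppose \eqref{dupper} holds. For $0\le f\in L^2(\Omega)$ and $V=\A^{-1}f$,
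\[
\int_\Omega(Sf-y_0)\,dx\ge\int_\Omega\zeta f\,dx-C_1\int_{\{V>1\}}b(C_1V)\,dx .
\]
\end{lemma}

\begin{proof}
Let $z:=Sf-y_0$, so that $0\le z\le V$. Then
\[
\int_\Omega z\,dx=\int_\Omega\zeta(\A z+L_0z)\,dx=\int_\Omega\zeta f\,dx-\int_\Omega\zeta\big[d(x,y_0+z)-d(x,y_0)-L_0z\big]\,dx .
\]
The bracket is nonpositive on $\{V\le1\}$. On $\{V>1\}$ it is at most $2Lb(C_1V)$ by \eqref{sandwich}.
\end{proof}

\begin{lemma}\label{lem:lattice}
Let $n=3$, suppose \eqref{bstar} holds, and fix a cube $Q\subset\R^3$. There is $C_2\ge1$ with the following property. Divide $Q$ into $N=\nu^3$ cubes of side $\ell$ with centers $x_i$. Let $0<4r\le\ell$, and let $0\le f\le H\sum_i\one_{B_{2r}(x_i)}$ in $\Omega$. Put $m:=NHr^3$, and assume $\tau:=Hr^2\ge1$. Then $V=\A^{-1}f$ satisfies
\[
\int_{\{V>\max\{1,\,C_2m\}\}}b(C_1V)\,dx\le C_2\,m\,\frac{b_*(C_2\tau)}H .
\]
\end{lemma}

\begin{proof}
Put $\mu:=Hr^3=\tau r$. By \eqref{green}, the $i$-th ball contributes at most $C\mu/\max\{r,|x-x_i|\}$ to $V(x)$. Let $\rho(x)$ be the distance from $x$ to a nearest center. Every other center has $|x-x_i|\ge\ell/2$, so $|x-\xi|\le3|x-x_i|$ for all $\xi$ in its subcube. These centers contribute at most
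\[
C\mu\ell^{-3}\int_Q|x-\xi|^{-1}\,d\xi\le CN\mu=Cm .
\]
Therefore $V\le C_3(m+\mu/\max\{r,\rho\})$ for some $C_3\ge1$.

Where $V>\max\{1,2C_3m\}$, this gives $1<V\le2C_3\mu/\max\{r,\rho\}$. With $C_4:=2C_1C_3$, the integral of $b(C_1V)$ over this set is at most
\[
N\int_{|x|<2C_3\mu}b\Big(\frac{C_4\mu}{\max\{r,|x|\}}\Big)dx\le4\pi Nr^3\Big[b(C_4\tau)+(C_4\tau)^3\int_1^{C_4\tau}b(\sigma)\sigma^{-4}\,d\sigma\Big],
\]
by the substitution $\sigma=C_4\mu/|x|$. The assertion follows from \eqref{bstar} and $Nr^3=m/H$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let Assumption A hold, and suppose \eqref{T} fails. Then there is a nondecreasing $g_0\in C^\infty(\R)$ that vanishes on $(-\infty,1]$ and satisfies $g_0(t)\le\min\{\gamma(|t|),b_*(t^2)\}$, together with controls $w_j\in H^1_0\cap L^\infty$ and $\delta>0$, such that:
\begin{itemize}
\item[$(a)$] $\|\nabla w_j\|$ and $\|g_0(w_j)\|_1$ are bounded;
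\item[$(b)$] $\|\nabla T_kw_j\|\to0$ for every $k$, and $\|w_j\|\to0$;
\item[$(c)$] $\int_\Omega(Sg_0(w_j)-y_0)\,dx\ge\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
There are $\eps\in(0,1]$ and $1\le t_j\to\infty$ with $\gamma(t_j)>H_j:=b_*(\eps t_j^2)$. Let $\tilde g(t):=\min\{\gamma(t),b_*(t^2)\}$ for $t\ge1$, and $\tilde g(t):=0$ for $t<1$. Let $g_0$ be the convolution of $\tilde g$ with a smooth probability density supported in $[0,1]$. Then $\tilde g(t-1)\le g_0(t)\le\tilde g(t)$, and so $g_0(2t_j)\ge H_j$. Choose $h_j\in(1,2t_j]$ with $g_0(h_j)=H_j$. Since $H_j\to\infty$, we have $h_j\to\infty$.

The second statement in $(b)$ follows from the first and from $(a)$, because $\|w_j-T_kw_j\|^2\le k^{-4}\|w_j\|_6^6$. We verify the remaining assertions for large $j$, and drop the index $j$.

\smallskip
\noindent\textbf{Part I: $n=3$.} Fix a closed cube $Q\subset\Omega$, and put $c_1:=\min_Q\zeta>0$ and $m_0:=1/C_2$. Fix $\theta\in(0,1/C_2]$ with
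\[
\theta^3\le b_*(1)\,m_0^2,\qquad C_1C_2^4\theta^3\le c_1/2 .
\]
Set $\tau:=\theta\eps t^2$, $r:=(\tau/H)^{1/2}$ and $\mu:=Hr^3$. Since $b_*(\sigma)/\sigma^3$ is nondecreasing,
\[
\mu^2=\tau^3/H\le\theta^3/b_*(1)\le m_0^2,\qquad b_*(C_2\tau)\le(C_2\theta)^3H .
\]
Let $\nu$ be the largest integer with $\nu^3\mu\le m_0$, and let $N=\nu^3$. Then $m=N\mu$ lies in $[m_0/8,m_0]$. Since $\nu r\le Nr=m/\tau\to0$, the condition $4r\le\ell$ holds for large $j$. Define
\[
w(x):=h\sum_{i=1}^N\min\{1,(2-|x-x_i|/r)^+\}.
\]
Then $\|\nabla w\|^2\le CNrh^2\le Cmt^2/\tau\le C/(\theta\eps)$, and $\|\nabla T_kw\|^2\le C(k/h)\|\nabla w\|^2$. The source $g_0(w)$ equals $H$ on each $B_r(x_i)$, is at most $H$, and vanishes outside the balls $B_{2r}(x_i)$. Its mass thus lies between $m$ and $Cm$. This proves $(a)$ and $(b)$. As $C_2m\le1$, Lemmas \ref{lem:lower} and \ref{lem:lattice} give
\[
\int_\Omega(Sg_0(w)-y_0)\,dx\ge c_1m-C_1C_2m(C_2\theta)^3\ge c_1m_0/16 .
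\]

\smallskip
\noindent\textbf{Part II: $n=2$.} Fix a closed disc $\overline{B_R(x_0)}\subset\Omega$ and a small $m>0$. Define $r$ by $\pi r^2H=m$, so that $\log(R/r)\sim\eps t^2/2$. The Moser functions \cite{Moser}
\[
W(x):=h\min\Big\{1,\frac{\log^+(R/|x-x_0|)}{\log(R/r)}\Big\}
\]
satisfy $\|\nabla W\|^2=2\pi h^2/\log(R/r)\le C/\eps$ and $\|g_0(W)\|_1\ge m$. By continuity there is $\theta=\theta_j\in(0,1]$ such that $w:=\theta W$ has $\|g_0(w)\|_1=m$. This proves $(a)$.

The disc $\{W>1\}$ has radius $R(r/R)^{1/h}\to0$, and $m\le g_0(\theta h)\,|\{W>1\}|$. Hence $\theta h\to\infty$. For large $j$ we have $\|\nabla T_kw\|^2=k(\theta h)^{-1}\|\nabla w\|^2$, which proves $(b)$.

Let $V=\A^{-1}g_0(w)$. Following Brezis and Merle \cite{BM}, we apply Jensen's inequality to \eqref{green}:
\[
\int_\Omega e^{V/(C_Gm)}\,dx\le\int_\Omega\int_\Omega\frac D{|x-\xi|}\,\frac{g_0(w(\xi))}m\,d\xi\,dx\le C .
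\]
If $2C_1C_Gm\le1$, it follows that $\int_{\{V>1\}}e^{C_1V}\,dx\le Ce^{-1/(2C_Gm)}$, with $C$ independent of $m$ and $j$. The right-hand side is $o(m)$ as $m\to0$. So Lemma \ref{lem:lower} gives $(c)$ once $m$ is fixed small enough.
\end{proof}

\section{Non-existence of optimal control}\label{sec:non}

\subsection{Sharpness of the threshold}
Lemma \ref{lem:conc} shows a loss of compactness, but this alone does not exclude a minimizer. We therefore reparametrize the control so that energy at every finite height is more expensive than energy at infinite height. The inductive choice of the weight adapts the proof of Simons' inequality \cite{Simons}.

\begin{theorem}\label{thm:non}
Let Assumption A hold, and let $\gamma:[0,\infty)\to[0,\infty)$ be nondecreasing and violate \eqref{T}. For every $\lambda>0$ and every sufficiently large constant $y_d$, there is a nondecreasing $g\in C^\infty(\R)$ with $0\le g(t)\le\gamma(|t|)$ such that every $u\in H^1_0(\Omega)$ is admissible and \eqref{cost}--\eqref{state} has no optimal control.
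\end{theorem}

\begin{proof}
Take $g_0$, $w_j$ and $\delta$ from Lemma \ref{lem:conc}. Let $G_0$ be the control-to-state map of $g_0$, and put $\Phi(w):=\frac12\|G_0(w)-y_d\|^2$.

Theorem \ref{thm:trunc}, applied with the growth function $b_*(t^2)$ and $\eps=1$, shows that $G_0$ is defined on all of $H^1_0(\Omega)$. It also shows that $G_0$ is continuous at $0$. Indeed, for a fixed large $k$ and small $\|\nabla w\|$,
\[
\|G_0(w)-y_0\|\le C_*\|\nabla w\|^2+C\|g_0(T_kw)\|_1\le C_*\|\nabla w\|^2+C\|w\| .
\]
By $(a)$ and \eqref{L1}, the states $G_0(w_j)$ are bounded in $L^2(\Omega)$. For a constant $y_d>0$, property $(c)$ thus gives $\Phi(w_j)-\Phi(0)\le C-\delta y_d$, with $C$ independent of $y_d$. Hence for every sufficiently large $y_d$ there is $\eta>0$ such that
\begin{gather}
\Phi(w_j)+\tfrac\lambda2\|\nabla w_j\|^2\le\Phi(0)-2\quad\text{for all }j,\label{gain}\\
\Phi(w)\ge\Phi(0)-1\quad\text{whenever }\|\nabla w\|^2\le\eta .\label{small}
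\end{gather}

\noindent\textbf{Part I: Weighted problems.} For a smooth, bounded, even weight $\sigma:\R\to[1,\infty)$, put $\Psi_\sigma(t):=\int_0^t\sqrt\sigma$ and
\[
J_\sigma(w):=\Phi(w)+\frac\lambda2\int_\Omega\big(\sigma(w)|\nabla w|^2+\Psi_\sigma(w)^2\big)\,dx,\qquad I(\sigma):=\inf_{H^1_0(\Omega)}J_\sigma\le\Phi(0).
\]
The function $g:=g_0\circ\Psi_\sigma^{-1}$ is smooth and nondecreasing, and $0\le g\le g_0$. The map $w\mapsto u=\Psi_\sigma(w)$ is a bijection of $H^1_0(\Omega)$, and it sends $T_kw$ to $T_{\Psi_\sigma(k)}u$. So every $u$ is admissible for $g$, and $\hat J(u)=J_\sigma(w)$. It suffices to find $\sigma$ for which $I(\sigma)$ is not attained.

For $\sigma\ge\tilde\sigma$ and $\theta>0$ we have
\begin{equation}\label{mono}
J_\sigma(w)-J_{\tilde\sigma}(w)\ge\frac\lambda2\int_\Omega(\sigma-\tilde\sigma)(w)|\nabla w|^2\,dx,\qquad I((1+\theta)\sigma)\le(1+\theta)I(\sigma).
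\end{equation}
If $\sigma(t)\to1$ as $|t|\to\infty$, then $(a)$ and $(b)$ give $\int_\Omega(\sigma(w_j)-1)|\nabla w_j|^2\,dx\to0$ and $\|\Psi_\sigma(w_j)\|\to0$. For such weights, \eqref{gain} implies
\begin{equation}\label{low}
I(\sigma)\le\Phi(0)-2 .
\end{equation}

\smallskip
\noindent\textbf{Part II: Choice of the weight.} For $k\in\mathbb N$, let $\chi_k:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-k,k]$ and to $0$ outside $[-k-1,k+1]$. Then $\chi_k\le\chi_{k+1}$. Put
\[
\Lambda:=\frac{4\Phi(0)}{\lambda\eta},\qquad\delta_i:=\lambda\Lambda\eta\,4^{-i-1}.
\]
Given $k_1<\dots<k_{i-1}$, define
\[
\sigma_{i,k}:=1+\Lambda\Big(\sum_{l=1}^{i-1}2^{-l}\chi_{k_l}+2^{1-i}\chi_k\Big).
\]
The numbers $I(\sigma_{i,k})$ are bounded and nondecreasing in $k$. So we can choose $k_i$, larger than its predecessors, such that $\sigma_i:=\sigma_{i,k_i}$ satisfies $I(\sigma_i)\ge\sup_kI(\sigma_{i,k})-\delta_i$. Set
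\[
\sigma:=1+\Lambda\sum_{l=1}^\infty2^{-l}\chi_{k_l}.
\]
On a bounded interval all but finitely many terms are constant, so $\sigma$ is smooth. It tends to $1$ at infinity, so \eqref{low} holds. For $p\ge i$ we have $\sigma\le\sigma_{i,k_p}+\Lambda2^{-p}\le(1+\Lambda2^{-p})\sigma_{i,k_p}$. Using \eqref{mono} and letting $p\to\infty$, we obtain
\begin{equation}\label{almost}
I(\sigma)\le I(\sigma_i)+\delta_i\qquad\text{for all }i\ge1 .
\end{equation}

\smallskip
\noindent\textbf{Part III: Non-attainment.} Suppose that $w$ minimizes $J_\sigma$. By \eqref{almost}, $J_\sigma(w)-J_{\sigma_i}(w)\le\delta_i$. On the other hand,
\[
\sigma-\sigma_i=\Lambda\sum_{l>i}2^{-l}(\chi_{k_l}-\chi_{k_i})\ge\Lambda2^{-i}(\chi_{k_{i+1}}-\chi_{k_i})\ge0 .
\]
So \eqref{mono} gives $\int_\Omega(\chi_{k_{i+1}}-\chi_{k_i})(w)|\nabla w|^2\,dx\le2^{-i-1}\eta$. Summing over $i\ge1$ yields
\[
\int_\Omega(1-\chi_{k_1}(w))|\nabla w|^2\,dx\le\eta/2 .
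\]
Moreover, $\sigma\ge\Lambda\chi_{k_1}$ and $J_\sigma(w)\le\Phi(0)$ give
\[
\int_\Omega\chi_{k_1}(w)|\nabla w|^2\,dx\le\frac{2\Phi(0)}{\lambda\Lambda}=\eta/2 .
\]
Thus $\|\nabla w\|^2\le\eta$, and \eqref{small} gives $I(\sigma)=J_\sigma(w)\ge\Phi(0)-1$. This contradicts \eqref{low}.
\end{proof}

The counterexample does not depend on our definition of the state. The infimum is approached by bounded controls, and $G(u)=Sg(u)$ whenever $g(u)\in L^1(\Omega)$ by Theorem \ref{thm:trunc}. So there is also no minimizer among bounded controls, or among controls with source in $L^2(\Omega)$ or $L^1(\Omega)$.

Theorems \ref{thm:exist} and \ref{thm:non} together give the characterization.

\begin{corollary}\label{cor}
Under Assumption A, $\gamma$ guarantees existence if and only if \eqref{T} holds. In particular, let $n=3$ and $d=|y|^{q-1}y$ with $q\ge1$. Then $\gamma(t)=Ct^s$ with $C,s>0$ guarantees existence if and only if
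\[
s<2\max\{3,q\}\qquad\text{or}\qquad(q,s)=(3,6).
\]
\end{corollary}

\subsection{Supercritical powers}
Strictly above the critical exponent, the pure power is itself a counterexample.

\begin{theorem}\label{thm:power}
Let $n=3$, $|d(x,y)|\le C(1+|y|^q)$, and $g=|u|^s$ with $s>2\max\{3,q\}$. For every $y_d\in L^2(\Omega)$ and $\lambda>0$,
\[
\inf\hat J=I_+:=\inf_{0\le f\in L^2(\Omega)}\tfrac12\|Sf-y_d\|^2 .
\]
Some minimizing sequence converges to $0$ in $H^1_0(\Omega)$, and no nonzero control is optimal. If $y_d$ is a constant larger than $\|y_0\|_\infty$, there is no optimal control.
\end{theorem}

\begin{proof}
After increasing $q$ if necessary, we can choose $p$ with $3<q<p<s/2$. Then \eqref{dupper} and \eqref{bstar} hold with $b=b_*=\tau^q$, so \eqref{sandwich} and Lemma \ref{lem:lattice} apply.

Fix $0\le f\in C_c(\Omega)$, a cube $Q\supset\Omega$, and $0\le\varphi\in C_c^\infty(B_1(0))$ with $\int\varphi^s\,dx=1$. Subdivide $Q$ into cubes of side $\ell\to0$ with centers $x_i$, and set
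\[
M:=\ell^{-6/(p-3)},\qquad r:=\ell^3/M,\qquad u_\ell(x):=\sum_i\big(f(x_i)M^p\big)^{1/s}\varphi\Big(\frac{x-x_i}r\Big).
\]
For small $\ell$ the summands have disjoint supports in $\Omega$, and
\[
\|\nabla u_\ell\|^2\le C\ell^{-3}rM^{2p/s}=CM^{2p/s-1}\to0 .
\]
Since $M^pr^3=\ell^3$, the source $f_\ell:=u_\ell^s$ has mass $f(x_i)\ell^3$ on the $i$-th ball. Hence $f_\ell\to f$ weak-$*$ as measures, and $V_\ell:=\A^{-1}f_\ell\to\A^{-1}f$ in $L^2(\Omega)$.

Apply Lemma \ref{lem:lattice} with $H=C_fM^p$, where $C_f:=1+\|f\|_\infty\|\varphi\|_\infty^s$. Then $m=C_f|Q|$ and $\tau=C_fM$. For the fixed level $K:=\max\{1,C_2m\}$ we get
\[
\int_{\{V_\ell>K\}}b(C_1V_\ell)\,dx\le CM^{q-p}\to0 .
\]
Let $y_\ell:=G(u_\ell)$. By \eqref{sandwich}, $d(\cdot,y_\ell)$ is uniformly bounded on $\{V_\ell\le K\}$, and its $L^1$ norm on the complement tends to zero. So these functions are equi-integrable, and $y_\ell=\A^{-1}(f_\ell-d(\cdot,y_\ell))$ is precompact in $L^2(\Omega)$.

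Let a subsequence converge to $y$ in $L^2(\Omega)$ and a.e. Then $y_0\le y\le y_0+\A^{-1}f$, so $y$ is bounded. Vitali's theorem gives $y=\A^{-1}(f-d(\cdot,y))$, that is, $y=Sf$. Consequently $\hat J(u_\ell)\to\frac12\|Sf-y_d\|^2$.

By density, \eqref{L1} and a diagonal argument, there are controls tending to $0$ in $H^1_0(\Omega)$ whose costs tend to $I_+$. Conversely, the state of any admissible control is a limit of states $Sf$ with $f\ge0$. Therefore
\[
\hat J(u)\ge I_++\tfrac\lambda2\|u\|_{H^1(\Omega)}^2 ,
\]
so $\inf\hat J=I_+$ and only $u=0$ can be optimal. Finally, let $y_d>\|y_0\|_\infty$ be constant. A small constant $f>0$ gives $y_0\le Sf\le y_d$ and $Sf\ne y_0$. Hence $I_+<\hat J(0)$.
\end{proof}

\begin{remark}
Take $n=3$, $g=u^8$, $y_d\equiv2$ and any $\lambda>0$. With $d=y^5$ there is a bounded optimal control, and with $d=y^3$ there is none. Since $g$ vanishes to high order at $0$, the control $u=0$ is stationary for the finite element discretization of \cite{DLZZ}, with Hessian $\lambda(\cdot,\cdot)_{H^1}$. It thus has Morse index zero on every mesh. For $d=y^3$, however, Theorem \ref{thm:power} shows that it is not a local minimizer in $H^1_0(\Omega)$. This does not contradict \cite{DLZZ}, whose assumptions exclude this $g$.
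\end{remark}

\section{Concluding remarks}\label{sec:end}
Under Assumption A, the global Lipschitz condition in the existence theorem of \cite{DLZZ} can be replaced by \eqref{T}, and by no weaker bound of the form \eqref{growth}. When \eqref{T} holds with polynomial $\gamma$ and $g$ is smooth as in Remark \ref{rem:cut}, a cutoff restores the hypotheses on $g$ of the control landscape method without changing the optimal controls.

Three questions are not settled here. At $s=2\max\{3,q\}$ with $q\ne3$, our counterexample lies below $|u|^s$, and we have not decided the case $g=|u|^s$ itself. For $n=3$ and superpolynomial $\gamma$ satisfying \eqref{T}, we prove existence but not boundedness of optimal controls. Finally, Assumption A omits profiles between its cases, such as $\tau^3\log(e+\tau)$, for which the left-hand side of \eqref{bstar} is the natural candidate for $b_*$.

\section*{Appendix: Derivation of \eqref{ball}}
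We quantify the cutoff argument for removable singularities \cite{BP}. Recall that $\beta(z)=((z-L)^+/L)^3$, $\ell=\log(e+\tau)$, $H=\tau^3\ell$ and $R=\tau^{-7/8}$. Let $Z\in Y$ solve
\[
\A Z+\beta(Z)=H\one_{\Omega\cap B_R(x_0)} .
\]
The maximum principle gives $0\le Z\le L(1+H^{1/3})$, so $Z$ is a barrier.

Put $R_1:=\tau^{-3/4}$, $\rho:=|x-x_0|$ and $U:=\Omega\cap\{R<\rho<R_1\}$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
\[
\varphi:=\chi\Big(\frac{\log(\rho/R)}{\log(R_1/R)}\Big),\qquad\psi:=\varphi^3,\qquad X:=\|Z\varphi\|_{L^3(U)} .
\]
Let $\A_0:=\A-c$ be the principal part of $\A$. The derivatives of $\psi$ vanish in $\Omega\setminus U$. Since $\log(R_1/R)=\frac18\log\tau$ is comparable to $\ell$, on $U$ we have
\[
|\nabla\psi|\le\frac{C\varphi}{\ell\rho},\qquad|\A_0\psi|\le\frac{C\varphi}{\ell\rho^2}.
\]
As $\|\rho^{-2}\|_{L^{3/2}(U)}\le C\ell^{2/3}$ and $\|\rho^{-1}\|_{L^2(U)}\le C$, H\"older's inequality gives
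\begin{equation}\label{holder}
\|Z\A_0\psi\|_1+\|Z\nabla\psi\|_{6/5}\le CX\ell^{-1/3}.
\end{equation}

First test the equation with $\psi\min\{Z/\delta,1\}$, which vanishes on the support of the source. Drop the nonnegative terms that contain $|\nabla Z|^2$ and $c$, let $\delta\to0$, and integrate by parts using $Z\in H^1_0(\Omega)$. This gives
\[
\int_\Omega\beta(Z)\psi\,dx\le-\int_\Omega Z\A_0\psi\,dx\le CX\ell^{-1/3}.
\]
Since $Z^3\le C(1+\beta(Z))$, we obtain $X^3\le CR_1^3+CX\ell^{-1/3}$, and hence $X\le C\ell^{-1/6}$.

Next let $\phi:=\A^{-1}(Z\psi)\ge0$, so that $\|\phi\|_\infty+\|\nabla\phi\|_6\le C\|Z\psi\|$. Testing the equation with $\psi\phi\in Y$ gives $\int_\Omega Z\A(\psi\phi)\,dx\le0$. Here
\[
\A(\psi\phi)=Z\psi^2+\phi\,\A_0\psi-2\sum_{i,j}a_{ij}\partial_i\psi\,\partial_j\phi .
\]
By \eqref{holder}, it follows that $\|Z\psi\|^2\le CX\ell^{-1/3}\|Z\psi\|$, and so $\|Z\psi\|\le C\ell^{-1/2}$. Finally,
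\[
\|Z(1-\psi)\|\le CH^{1/3}R_1^{3/2}=C\ell^{1/3}\tau^{-1/8}\le C\ell^{-1/2}.
\]
All constants are independent of $x_0$ and $\tau$, which proves \eqref{ball}.

\end{document}
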